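# Optimal Accuracy Exponents for Learning Discrete Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold dynamical systems describe how a contagion moves through a network. Qiu et al. (AAAI 2024) proved that, unless **NP** = **RP**, these systems cannot be efficiently PAC learned when the graph and the thresholds are both unknown. Their argument rules out inverse-polynomially small error and needs a vertex of unbounded degree. Under the same assumption, we show that no efficient learner can output an $n$-vertex threshold system that predicts the next configuration even with probability $2^{-n^{1-\gamma}}$, for any fixed $\gamma>0$. The same bound holds for targets on a path with all thresholds equal to 2, if the output must be an undirected system with $O(n)$ edges. If the output may be any undirected system, the exponent for paths drops to exactly $1/2$: accuracy $2^{-n^{1/2-\gamma}}$ is intractable, while accuracy $2^{-O(\sqrt n\log^5 n)}$ is achievable in polynomial time. All three exponents are optimal. We also obtain a dichotomy: undirected systems of maximum degree $\Delta$ are efficiently PAC learnable if and only if $\Delta\le1$.

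## 1 Introduction

In a discrete dynamical system, each vertex of a network is active or inactive and repeatedly revises its state in response to its neighbors. Under a threshold rule, a vertex becomes active when enough of its closed neighborhood is active. Such rules are a standard model of social contagion. An observer often sees the states but not the network or the thresholds, and must infer both from recorded transitions.

Qiu, Adiga, Marathe, Ravi, Rosenkrantz, Stearns and Vullikanti [13] formulated this task in the PAC model. Their main theorem (Theorem 3.3) states that, unless **NP** = **RP**, two classes are not efficiently PAC learnable: undirected threshold systems, and systems on trees with all thresholds equal to 2. Their proof uses a learner whose error is so small that it must fit every constructed transition. It does not exclude a learner that is right 99% of the time, and it does not apply to networks of bounded degree.

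**Problem description.** A learner receives random transitions of an unknown system and outputs a threshold system. The *accuracy* of the output is the probability that it predicts the successor of a fresh configuration. We ask two questions: *(i) How much accuracy can an efficient learner guarantee? (ii) Does it help if the unknown network has small degree?*

The natural way to amplify hardness is to place many copies of a hard instance side by side. This meets two obstacles. First, the learner may add edges between the copies and so correlate its mistakes, and we show that this really helps. Second, an exponentially small accuracy cannot be checked by sampling, so a reduction must extract a solution from the hypothesis itself. **Our contributions are as follows.** The hardness statements assume **NP** ≠ **RP** and hold for every fixed $\gamma>0$.

1. **Optimal hardness for general networks.** Accuracy $2^{-n^{1-\gamma}}$ is intractable for undirected targets, even if the output may be directed. A constant prediction already achieves $2^{-n-1}$.

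2. **Optimal hardness for paths.** For paths with all thresholds 2, accuracy $2^{-n^{1-\gamma}}$ is intractable with undirected outputs having $O(n)$ edges, such as trees. With arbitrary undirected outputs, accuracy $2^{-n^{1/2-\gamma}}$ is intractable. Together with item 1, this strengthens both parts of the theorem of [13].

3. **A degree dichotomy.** Undirected threshold systems of maximum degree $\Delta$ are efficiently PAC learnable exactly when $\Delta\le1$.

4. **A matching learner.** For trees with threshold 2, and for all systems of bounded degree, an undirected system with accuracy $2^{-O(\sqrt n\log^5n)}$ can be found efficiently. So the exponent $1/2$ in item 2 cannot be raised.

**Related work.** Pitt and Valiant [12] proved that threshold functions with 0/1 weights are hard to learn properly, and we use their method of turning a learner into an **RP** algorithm. Weak learning of a real-weighted halfspace is hard when the labels are noisy [6, 9]. Our labels are noiseless. Networks can be inferred efficiently when the learner may choose its queries [14].

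The closest results are those of [13] and of Chistikov, Estrada, Paterson and Turrini [4]. The latter prove that directed majority networks are hard to PAC learn, again using inverse-polynomial error and a vertex of unbounded degree. Both papers give efficient learners for directed networks of bounded in-degree, and [13] also handles undirected networks of degree one. We know of no earlier hardness result in this model for small accuracy or for bounded degree. Borrowed proof ideas are credited where they are used.

## 2 Preliminaries

### 2.1 Discrete Dynamical Systems

A *configuration* on $n$ vertices is a vector $x\in\{0,1\}^n$, which we identify with its set of active vertices. A threshold *synchronous dynamical system* (SyDS) is a pair $\mathcal S=(M,\tau)$. Here $M_{vu}=1$ if $u=v$ or $u$ is an in-neighbor of $v$, and $M_{vu}=0$ otherwise. The thresholds $\tau_v$ are nonnegative integers, which may be capped at $n+1$. The *successor* of $x$ is given by
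$$\mathcal S(x)_v=1\iff (Mx)_v\ge\tau_v .$$
The system is undirected if $M$ is symmetric.

Following [13], (Undir, Thresh) denotes all undirected threshold SyDSs. (Tree, Thresh=2) and (Path, Thresh=2) denote those on a tree or a path with all thresholds 2. (Dir, Thresh) denotes all threshold SyDSs, including the undirected ones.

We write $M_v$ for row $v$ of $M$ and $J$ for the all-ones matrix. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 The Learning Problem

The learner sees pairs $(x,\mathcal S^*(x))$, where $\mathcal S^*$ is the target and the configurations are independent samples from an unknown distribution $\mathcal D$. The **accuracy** of a hypothesis $\mathcal S$ is $\Pr_{x\sim\mathcal D}[\mathcal S(x)=\mathcal S^*(x)]$. This is one minus the error defined in [13].

A class $\Gamma$ is **$\alpha(n)$-learnable by** a class $\Gamma'$ if some randomized algorithm running in time polynomial in $n$ has the following guarantee. For all large $n$, all targets in $\Gamma$ and all $\mathcal D$, with probability at least $1/2$ it outputs a member of $\Gamma'$ with accuracy at least $\alpha(n)$. A class that is efficiently PAC learnable in the sense of [13] is in particular $\frac12$-learnable by itself.

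> **Observation 2.1.** Every class is $2^{-n-1}$-learnable by systems without edges.

*Proof.* Draw one example and use thresholds 0 and 2 to predict its successor always. The successors of probability below $2^{-n-1}$ have total probability at most $1/2$. ∎

## 3 Intractability of Learning with Exponentially Small Accuracy

We give one reduction for general networks and one for paths. Each turns a formula $\varphi$ into a distribution of labeled configurations, which some target realizes if $\varphi$ is satisfiable. Accuracy is measured against these labels. Each reduction has a size parameter $q$, polynomial in $|\varphi|$. By padding $\varphi$, we may assume that $q$ exceeds any given constant.

### 3.1 General Networks

We first encode $\varphi$ so that a suitable part of a solution determines a satisfying assignment. Encodings of this kind go back to [7, 10].

> **Lemma 3.1.** From a 3CNF formula $\varphi$ one can construct in polynomial time a set $U$, subsets $X_1,\dots,X_q$ of size at most 3 with $|U|\le2q$, and a polynomial-time procedure on subsets of $U$. Call $w\subseteq U$ *revealing* if the procedure turns it into a satisfying assignment of $\varphi$. Then:
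>
> (a) If $\varphi$ is satisfiable, some $U^*\subseteq U$ meets every $X_t$ exactly once.
>
> (b) If $w,w'$ are not revealing and $|w'\cap X_t|-|w\cap X_t|$ is independent of $t$, then this difference is 0.

*Proof.* Let the variables be $y_1,\dots,y_m$, and put $y_0=0$. For each edge $ii'$ of the complete graph on $\{0,\dots,m\}$, add a variable $e_{ii'}$ and clauses forcing $e_{ii'}=y_i\oplus y_{i'}$. Pad short clauses by repeating a literal.

Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the triples $\{\bar\ell_1,u_1,u_2\}$, $\{\ell_2,u_2,u_3\}$, $\{\bar\ell_3,u_3,u_4\}$, with fresh variables $u_i$. This is the usual one-in-three gadget: the clause holds if and only if the $u_i$ can be set so that each triple has exactly one true literal.

Let $U$ consist of all literals and one more element $z$. The sets $X_t$ are the triples, the pairs of complementary literals, and $\{z\}$. For (a), take $z$ and the true literals.

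Given $w$, the procedure selects the edges $ii'$ for which $w$ contains exactly one literal of $e_{ii'}$. If these edges contain a spanning tree, it tries two readings: the contained literals are all true, or all false. For each reading it solves for $y$ along the tree and tests $\varphi$.

For (b), suppose that the difference is nonzero. By the set $\{z\}$ it is $\pm1$, and we may assume it is 1. Then $\mathbf 1_{w'}-\mathbf 1_w$ takes the values 0 and 1 on each complementary pair. So it defines an assignment, which has exactly one true literal in each triple.

Each true literal lies in $w'\setminus w$. Its complement lies in neither set or in both. In the first case $w'$ contains only the true literal of the pair. In the second case $w$ contains only the false one. The two cases color the edges of the complete graph, and one color class contains a spanning tree. Hence $w$ or $w'$ is revealing. ∎

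**The construction.** Fix $N$ and draw a uniformly random matrix $H\in\{\pm1\}^{N\times N}$. The vertices are $N$ *output vertices*, indexed by the rows of $H$, and $2N$ copies $U_{j,\pm1}$ of $U$, for $j\in[N]$.

To generate an example, draw $\omega_j=(t_j,\varepsilon_j)\in[q]\times\{\pm1\}$ uniformly and independently for each $j$. Activate exactly the copies of $X_{t_j}$ in $U_{j,\varepsilon_j}$. In the label, output vertex $v$ is active if and only if $H_v\cdot\varepsilon\ge0$, and all other vertices are inactive.

If $\varphi$ is satisfiable, an undirected system produces these labels. Join each output vertex $v$ to the copy of $U^*$ in $U_{j,H_{vj}}$ for every $j$. Then $v$ has $(N+H_v\cdot\varepsilon)/2$ active neighbors. Give it threshold $\lceil N/2\rceil$, and give all other vertices threshold $n+1$.

> **Lemma 3.2.** Let $q$ be large and $N\ge q^{30}$. With probability at least $0.9$ over $H$, every system in (Dir, Thresh) with accuracy at least $\exp(-N/q^{20})$ has an output vertex whose in-neighbors in some $U_{j,\pm1}$ form a revealing set.

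*Proof sketch.* Condition on any event of probability at least $\exp(-N/q^{20})$. We show that rules with no revealing set can then approximate only an exponentially small fraction of the typical functions $[a\cdot\varepsilon\ge0]$. Since $H$ is random, we can repeatedly find an output vertex that errs noticeably, given that the earlier ones are correct. The full proof is in Appendix A.2.

### 3.2 Paths

Here $\varphi$ is a CNF formula in which each literal occurs at most twice and no clause repeats a literal. Satisfiability remains **NP**-complete for such formulas [16].

**The base instance.** There are disjoint pairs of vertices, called *dominoes*, and single vertices, called *connectors*. Each literal $\ell$ has two dominoes $\ell^1,\ell^2$, and its occurrences are assigned to different ones. Each connector has one or more *demands*, which are sets of dominoes:

- Each literal domino $D$ has a *guard*, with the demand $\{D\}$.
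- Each variable $y$ has a connector with the four demands $\{y^i,\bar y^{i'}\}$, for $i,i'\in\{1,2\}$.
- Each clause has a connector with one demand, consisting of the dominoes assigned to its literals.

Each guard and each clause connector also has a private *spare* domino, which lies in no demand. The *tests* are the following transitions:

1. $\emptyset\to\emptyset$, and $\{u\}\to\emptyset$ for every vertex $u$.
2. $D\to D$ for every domino $D$.
3. $\{w,w'\}\to\emptyset$ for all distinct connectors $w,w'$.
4. $Y\to Y$ whenever $Y$ consists of a connector and the dominoes of one of its demands.

Let there be $b$ vertices and $q\ge b+2$ tests, with predecessors $x^1,\dots,x^q$. Put $\sigma_v(t)=1$ if $v$ is active in the successor of test $t$, and $\sigma_v(t)=-1$ otherwise. Each $\sigma_v$ takes both values.

A **separator** is a symmetric matrix $A\in\{-1,0,1\}^{b\times b}$ such that
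$$A_v\cdot(x^t-x^{t'})>0\quad\text{whenever }\sigma_v(t)=1\text{ and }\sigma_v(t')=-1.\tag{1}$$

> **Lemma 3.3.** If $\varphi$ is satisfiable, some system in (Path, Thresh=2) is consistent with all tests. Conversely, any separator yields a satisfying assignment in polynomial time.

*Proof.* Take a satisfying assignment and make each domino an edge. Join each guard to its spare and to the first vertex of its literal domino. Join each variable connector to the second vertices of both dominoes of its false literal. Join each clause connector to its spare and to the second vertex of one demanded domino whose literal is true. The components are paths whose ends lie in dominoes. Concatenate them into one path.

With threshold 2, tests of type 1 hold trivially. Tests of type 2 hold because there are no triangles. Tests of type 3 hold because connectors are nonadjacent and a domino vertex has at most one neighbor outside its domino.

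In a test of type 4, the latter fact shows that every domino keeps its state. The active connector has an active neighbor. Every other connector has an inactive neighbor, since no demand contains a spare or both dominoes of a literal. So these tests hold too.

Now let $A$ be a separator. Say that a connector $w$ *holds* a domino vertex $a$, and also its domino, if $A_{wa}=1$. For a domino $\{a,a'\}$ and distinct connectors $w,w'$, tests of types 2 and 3 give
$$A_{aw}+A_{aw'}<A_{aa}+A_{aa'}\le2.$$
By symmetry of $A$, at most one connector holds $a$. So at most two connectors hold any domino.

Comparing a test of type 4 with $\{w\}\to\emptyset$ shows that $w$ holds a domino from each of its demands. Thus each guard holds its literal domino, and each variable connector holds both dominoes of some literal of its variable. Set that literal to false. No clause connector can hold a domino of a false literal, so every clause contains a true literal. ∎

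**The construction.** Take $N$ copies of the base instance, each followed by two *buffer* vertices, so that $n=(b+2)N\le qN$. To generate an example, draw $\omega\in[q]^N$ uniformly and apply test $\omega_j$ in copy $j$. Buffers are inactive in both the configuration and the label.

If $\varphi$ is satisfiable, connect the $N$ paths of Lemma 3.3 through the buffers. A buffer vertex never sees two active vertices, so this path with threshold 2 produces the labels.

> **Lemma 3.4.** If an undirected system $(M,\tau)$ has at most $qn$ edges and accuracy greater than $\exp(-N/q^4)$, then the diagonal block of $M$ on some copy is a separator.

*Proof.* At most $q^2N$ pairs of copies are joined by an edge. By Turán's theorem, there are at least $N/(2q^2+1)\ge N/q^3$ copies with no edges between them. Fix the tests in all other copies. This only shifts the thresholds in the selected copies, which now succeed independently. A copy whose block is not a separator fails on at least one test, whatever its thresholds. So if no block is a separator, the accuracy is at most $(1-1/q)^{N/q^3}\le\exp(-N/q^4)$. ∎

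> **Lemma 3.5.** Let $q$ be large and $q^{350}\le N\le e^q/q$. Given any undirected system with accuracy at least $\exp(-\sqrt N/q^{175})$, one can find a separator in polynomial time.

*Proof sketch.* We write $M=L+Z$, where $L$ has rank much less than $\sqrt N$ and acts on a typical copy as a shift of thresholds. The matrix with entries $L_{vu}(L_{vu}-1)$ then has rank much less than $N$. This forces a typical diagonal block of $Z$ to be close to a separator. The full proof is in Appendix A.3.

### 3.3 The Hardness Theorem

The preceding lemmas combine to give our main result.

> **Theorem 3.6.** Fix $\gamma>0$ and $c\ge1$. Unless **NP** = **RP**:
>
> (i) (Undir, Thresh) is not $2^{-n^{1-\gamma}}$-learnable by (Dir, Thresh).
>
> (ii) (Path, Thresh=2) is not $2^{-n^{1-\gamma}}$-learnable by undirected threshold systems with at most $cn$ edges.
>
> (iii) (Path, Thresh=2) is not $2^{-n^{1/2-\gamma}}$-learnable by (Undir, Thresh).
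>
> In particular, neither (Undir, Thresh) nor (Tree, Thresh=2) is $2^{-n^{1-\gamma}}$-learnable by itself.

*Proof.* We may assume $\gamma<1/2$. Let $D=\lceil200/\gamma\rceil$ and $N=q^D$. Use the construction of Section 3.1 for (i), and that of Section 3.2 for (ii) and (iii). For large $q$, the size conditions of the lemmas hold and $n\le q^{D+2}$. Therefore
$$n^{1-\gamma}\le N/q^{20},\qquad n^{1/2-\gamma}\le\sqrt N/q^{175}.$$

Examples can be generated efficiently from $\varphi$ alone. Run the supposed learner on them, stopping at its time bound. Then try to extract an assignment as follows:

- For (i), apply the procedure of Lemma 3.1 to the in-neighbors of every output vertex in every copy of $U$.
- For (ii), look for a separator among the diagonal blocks and apply Lemma 3.3.
- For (iii), apply Lemmas 3.5 and 3.3.

Accept only if an assignment satisfying $\varphi$ is found. Unsatisfiable formulas are never accepted. By Lemmas 3.2–3.5, satisfiable formulas are accepted with probability at least $0.4$. Repetition gives an **RP** algorithm. ∎

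> **Corollary 3.7.** Assume **NP** ≠ **RP** and fix $\Delta$. Undirected threshold systems of maximum degree at most $\Delta$ are efficiently PAC learnable if and only if $\Delta\le1$.

*Proof.* For $\Delta\ge2$, apply part (ii). For $\Delta\le1$, use the learner of [13, Section 4.1] for at most one missing edge per vertex, with an empty observed graph. ∎

**Remark.** By Observation 2.1, the exponent 1 in (i) and (ii) is optimal. Parts (ii) and (iii) cannot allow directed outputs, because directed systems of bounded in-degree are efficiently learnable [13].

**Remark.** Part (i) extends to the directed majority networks of [4], with accuracy measured on whole configurations. The size $|U^*|=(|U|+1)/2$ is known in advance. Give the output vertices $N(|U^*|-1)+1$ common in-neighbors that are always active. Their target rule then becomes strict majority. Let all other vertices have no in-neighbors and keep their states. The proof of Lemma 3.2 examines only output vertices, and for them the change is a shift of thresholds.

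## 4 A Matching Learner for Sparse Networks

Call an undirected system **$d$-sparse** if its thresholds are at most $d$ and its edges can be oriented with out-degrees at most $d$. Trees with threshold 2 are 2-sparse. A system of maximum degree $\Delta$ is equivalent to a $(\Delta+2)$-sparse one.

We first learn an accurate system with integer edge weights, by linear programming and randomized rounding. We then imitate the weights by a simple graph.

> **Lemma 4.1.** Fix $d\ge1$ and let $K=\lceil72d\ln n\rceil$. From $n^4$ examples of a $d$-sparse target, one can compute the following in polynomial time, with probability $1-O(1/n)$: an integer vector $\theta$ and a nonnegative integer matrix $C$, with zero diagonal and row sums at most $2dK$, such that for $A=KI+C+C^\top$ the weighted system $x\mapsto([(Ax)_v\ge\theta_v])_v$ has accuracy at least $1-1/n$.

*Proof.* Solve a linear program with variables $c_{vu}\ge0$ for $u\ne v$, and $\beta_v\in[0,d]$. Require $\sum_uc_{vu}\le d$. For each example and each $v$, require
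$$x_v+\sum_u(c_{vu}+c_{uv})x_u$$
to be at least $\beta_v$ if $v$ is active in the successor, and at most $\beta_v-1$ otherwise. The oriented target is a feasible solution.

Round each $Kc_{vu}$ independently to an adjacent integer $C_{vu}$, preserving its mean. Put $\theta_v=\lceil K(\beta_v-\frac12)\rceil$. Each $(Ax)_v$ is a sum of independent variables in $[0,1]$. Its mean lies at least $K/2$ on the correct side of $K(\beta_v-\frac12)\le Kd$. By Chernoff's bounds, it falls on the wrong side with probability at most $e^{-K/(12d)}\le n^{-6}$. Likewise, a row sum exceeds $2dK$ with probability at most $e^{-dK/3}$.

So with probability $1-O(1/n)$, the result fits all examples and is one of at most $(2dK+1)^{n^2}$ candidates. A candidate with error above $1/n$ fits all examples with probability at most $e^{-n^3}$. A union bound completes the proof. ∎

The next lemma extends a familiar fact about line graphs. If the line graph of a complete graph has $n$ vertices, then its adjacency matrix plus $2I$ has rank $O(\sqrt n)$.

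> **Lemma 4.2.** Let $A=KI+C+C^\top$, where $C$ is a nonnegative integer matrix with zero diagonal. Suppose that the positive integer $K$ and all row sums of $C$ are at most an integer $p$. In time polynomial in $n$ and $p$, one can find a symmetric 0/1 matrix $M$ with unit diagonal such that $(M-A)x$ takes at most $2^{O(p^2\sqrt n\log^3n)}$ values on $\{0,1\}^n$.

*Proof.* Write $C$ as a sum of $p$ 0/1 matrices with at most one 1 in each row, and split these by columns. This expresses $A$ as a sum of *loops* $e_ve_v^\top$ and *stars* $e_v\mathbf 1_Y^\top+\mathbf 1_Ye_v^\top$ with $v\notin Y$. Each vertex has at most $p$ loops, is the center of at most $p$ stars, and is a leaf of at most $p$ stars.

Put $s=\lceil\sqrt n\rceil$ and $h=p(3+\lceil\log_2n\rceil)$. Set aside the stars with more than $s$ leaves, of which there are at most $ps$.

**Packing.** We place the loops in $7sh^2$ loop bins, and pieces of the remaining stars in $7sh^2$ star bins. Throughout, each vertex lies in at most $h$ bins and each bin has at most $2s$ vertices.

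A bin is *full* if it has at least $s$ vertices. It is *blocked* for $u$ if it intersects some bin containing $u$. At most $sh$ bins are full, and at most $2sh^2$ are blocked for any one vertex. So every vertex has at least $4sh^2$ bins of each type that are neither full nor blocked for it.

Place each loop in such a bin. For a star, consider the bins of this kind for its center. Each leaf is blocked from at most half of them, so one of them is unblocked for at least half of the leaves. Place the center and those leaves there, and repeat with the center and the remaining leaves. Each star yields at most $1+\log_2n$ pieces, so the stated bounds persist.

The blocking rule has two consequences. The pieces in a bin, counting loops as pieces, are disjoint. Also, for any two vertices, there is at most one bin that contains them in different pieces.

**The matrix.** Let $R$ be the sum of the following matrices:

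- the stars that were set aside;
- $\mathbf 1_Q\mathbf 1_Q^\top$ for each loop bin with vertex set $Q$;
- $\mathbf 1_P\mathbf 1_Q^\top+\mathbf 1_Q\mathbf 1_P^\top$ for each star bin with centers $P$ and leaves $Q$.

The set-aside stars and the entries within pieces add up to $A$. So $R-A$ comes from pairs in different pieces of a bin, and is a symmetric 0/1 matrix with zero diagonal.

Put $M=J-(R-A)$. Then $(M-A)x=(J-R)x$ is determined by the numbers of active vertices in $O(sh^2)$ fixed sets. It therefore takes at most $(n+1)^{O(sh^2)}$ values. ∎

> **Theorem 4.3.** For fixed $d$, the $d$-sparse systems are $2^{-O(\sqrt n\log^5n)}$-learnable by (Undir, Thresh).

*Proof.* Compute $A,\theta$ by Lemma 4.1, and $M$ by Lemma 4.2 with $p=2dK$. Draw one more configuration $x^0$ and output $(M,\tau)$, where
$$\tau_v=\max\{0,\ \theta_v+((M-A)x^0)_v\}.$$
This system agrees with the weighted one whenever $(M-A)x=(M-A)x^0$.

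Partition the configurations on which the weighted system is correct by the value of $(M-A)x$. There are $T=2^{O(\sqrt n\log^5n)}$ parts. Those of probability below $1/(nT)$ have total probability at most $1/n$. So with probability $1-O(1/n)$, the point $x^0$ lies in a part of probability at least $1/(nT)$. The output is correct on that entire part. ∎

> **Corollary 4.4.** Assume **NP** ≠ **RP**. Let $\Gamma$ be (Path, Thresh=2), (Tree, Thresh=2), or the undirected threshold systems of maximum degree at most a fixed $\Delta\ge2$. Then $\Gamma$ is $2^{-n^\beta}$-learnable by (Undir, Thresh) for every $\beta>1/2$ and for no $\beta<1/2$.

**Remark.** Lemma 4.1 also shows that these classes are easy to learn if edge weights are allowed. Like the theorem of [13], our hardness results concern learners that must output a threshold SyDS.

## 5 Conclusion and Future Work

We determined the exponent of the best efficiently achievable accuracy in three settings. It is 1 for general targets, 1 for sparse targets with sparse undirected hypotheses, and $1/2$ for sparse targets with arbitrary undirected hypotheses. Hardness begins at degree two.

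We do not know whether the $n^\gamma$ slack can be removed, for example whether accuracy $2^{-cn}$ is intractable for some $c>0$. It would also be useful to determine how the exponent changes as the degree of the target grows, and what fraction of individual vertex states can be predicted.

## Appendix A: Additional Material for Section 3

### A.1 Tools Used in the Proofs

Implied constants are absolute, and $q$ is sufficiently large. Besides textbook inequalities, we use four known results.

**(T1) Hanson–Wright inequality [15].** There is $c>0$ such that for a uniform sign vector $\varepsilon$ and any matrix $\Gamma$,
$$\Pr[|\varepsilon^\top\Gamma\varepsilon-\operatorname{tr}\Gamma|>s]\le2\exp\big(-c\min\{s^2/\|\Gamma\|_F^2,\ s/\|\Gamma\|\}\big).$$

**(T2) Concentration [2, Theorem 6.7].** Let $\omega$ have independent coordinates, and let $\omega^{(j)}$ range over points that differ from $\omega$ at most in coordinate $j$. If $\sum_j\max_{\omega^{(j)}}(\Phi(\omega^{(j)})-\Phi(\omega))^2\le v$ for all $\omega$, then $\Pr[\Phi<\mathbb E\Phi-s]\le e^{-s^2/(2v)}$.

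**(T3) Lindeberg replacement** (see [3] for the method). Consider a sum of $N$ independent random vectors in $\mathbb R^2$, each of norm $O(N^{-1/2})$. Replacing the sum by a Gaussian vector with the same mean and covariance changes the expectation of a smooth function $\psi$ by $O(\|D^3\psi\|_\infty/\sqrt N)$.

**(T4) Random matrices [8].** A uniform $H\in\{\pm1\}^{N\times N}$ satisfies $\|H\|\le3\sqrt N$ with probability $1-o(1)$.

### A.2 Proof of Lemma 3.2

Output vertices are never active in a generated configuration. So each output vertex of a hypothesis follows a *rule* $(p,\tau)$: it becomes active if and only if $\sum_jp_j(\omega_j)\ge\tau$. Here $\tau\in\{0,\dots,3N+1\}$ and $p_j(t,\pm1)=|w_{j,\pm1}\cap X_t|$, where $w_{j,\pm1}$ is its set of in-neighbors in $U_{j,\pm1}$. There are at most $2^{5qN}$ rules. A rule is *blind* if it arises from sets none of which is revealing.

For $a\in\{\pm1\}^N$, let $f_a(\omega)=[a\cdot\varepsilon\ge0]$. Call $a$ *easy* for an event $E$ if both of the following hold:

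- $\mathbb E[(a\cdot\varepsilon)^2\mid E]\le18N$;
- some blind rule differs from $f_a$ with probability at most $q^{-4}$ given $E$.

**Claim 1.** If $\Pr[E]\ge\exp(-N/q^{20})$, then at most $2^{0.9N}$ vectors are easy for $E$.

*Proof.* Suppose not, and fix a witnessing rule for each easy vector. We choose a family $\mathcal F$ of easy vectors.

- *Case A: some rule is fixed for at least $2^{0.5N}$ vectors.* Let $\mathcal F$ consist of those vectors.
- *Case B: there is no such rule.* Let $\mathcal F$ consist of the vectors whose rule has the most common threshold $\tau$. Then $|\mathcal F|\ge2^{0.89N}$.

**Step one: a distribution with small covariance.** We trade entropy for small covariance, in the spirit of [5]. For $a\in\mathcal F$, let $V(a)$ list the entries of $a$ and all values of its functions $p_j$. Then $\|V(a)\|^2\le19qN$. Choose a distribution $\nu$ on $\mathcal F$ maximizing
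$$\operatorname{Ent}(\nu)+\|\mathbb E_\nu V\|^2/(2q^2),$$
where $\operatorname{Ent}$ is Shannon entropy in nats. Comparison with the uniform distribution gives $\operatorname{Ent}(\nu)\ge\ln|\mathcal F|-10N/q$.

Let $\bar V=\mathbb E_\nu V$, and let $e$ be a top unit eigenvector of $\operatorname{Cov}_\nu V$, with eigenvalue $\Lambda$. Along the perturbation $(1+\delta\,e\cdot(V-\bar V))\nu$, the objective has second derivative $-\Lambda+\Lambda^2/q^2$ at $\delta=0$. Hence $\Lambda\le q^2$. By Cauchy–Schwarz, every function $\rho$ on $\mathcal F$ satisfies
$$\|\mathbb E_\nu[\rho\,(V-\bar V)]\|^2\le q^2\max\rho^2.\tag{2}$$

Let $\bar a$ and $\bar p_j$ denote averages under $\nu$, and define
$$G_a=\frac{(a-\bar a)\cdot\varepsilon}{\sqrt N},\qquad Y_a=\frac1{\sqrt N}\sum_j(p_j-\bar p_j)(\omega_j).$$
Under uniform $\omega$, we have $\mathbb EG_a=0$, $\operatorname{Var}G_a\le4$ and $\operatorname{Var}Y_a\le9$. In Case A, $Y_a=0$.

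**Step two: many vectors are generic.** Call a pair $(j,i)\in[N]\times\{\pm1\}$ *rough* for $a$ if two values of the function $t\mapsto(p_j-\bar p_j)(t,i)$ differ by at least $1/2$. Call $a$ *generic* if $\operatorname{Var}G_a\ge1/100$ and, in Case B, more than $N/q^2$ pairs are rough.

If $\operatorname{Var}G_a<1/100$, then $a$ differs from the sign vector of $\bar a$ in fewer than $N/100$ places. There are at most $2^{0.1N}$ such vectors.

Suppose that $(j,i)$ is not rough for either of two vectors. Their functions $p_j(\cdot,i)$ differ by an integer-valued function whose values lie less than 1 apart. This difference is constant, so it is zero by Lemma 3.1(b). Hence the number of possible $p$ with at most $N/q^2$ rough pairs is at most
$$\sum_{l\le N/q^2}\binom{2N}{l}4^{ql}\le2^{0.01N}.$$

Thus the number of non-generic vectors is at most $T$, where $T=2^{0.1N}$ in Case A and $T=2^{0.52N}$ in Case B. In bits, the entropy of $\nu$ is at most $1+\log_2T+\nu(\text{generic})N$. In both cases, Step one gives $\nu(\text{generic})\ge1/3$.

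A rough pair has variance at least $1/(8q)$ over $t$. Since $G_a$ depends only on $\varepsilon$, a generic $a$ in Case B satisfies, for every real $\alpha$,
$$\operatorname{Var}(Y_a-\alpha G_a)\ge\mathbb E\operatorname{Var}(Y_a\mid\varepsilon)\ge\frac1{16q^3}\ge q^{-4}.\tag{3}$$

**Step three: a smooth count of mistakes.** Put $\theta=q^{-3}$. Take a smooth $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,0]$ and 1 on $[\theta,\infty)$, with $l$-th derivative $O(\theta^{-l})$ for $l\le3$. Let
$$\psi(y,g)=\chi(y)\chi(-g)+\chi(-y)\chi(g),\qquad\Phi_{s,s'}(\omega)=\mathbb E_{a\sim\nu}\,\psi(s+Y_a,\ s'+G_a).$$
Then $0\le\psi\le1$, and $\psi$ vanishes unless its arguments have opposite signs. We allow shifts with $|s'|\le6$, and with $s=\pm1$ in Case A or $|s|\le4\sqrt N$ in Case B. We show that for all allowed shifts,
$$\mathbb E_\omega\Phi_{s,s'}=\Omega(\theta).\tag{4}$$

It suffices to prove this bound for each generic $a$. By (T3), we may replace $(Y_a,G_a)$ by a Gaussian pair $(Y,G)$, at a cost of $O(q^9/\sqrt N)=O(q^{-6})$. The density of $s'+G$ is $\Omega(1)$ on $[-1,1]$. This settles Case A.

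In Case B, write $s+Y=\alpha(s'+G)+Y'$ with $Y'$ independent of $G$. The variance bounds give $|\alpha|\le30$, and (3) gives $\operatorname{Var}Y'\ge q^{-4}$. Assume $\mathbb EY'\ge0$, the other case being symmetric. With probability $\Omega(\theta)$, both $s'+G\in[-2\theta,-\theta]$ and $Y'\ge q^{-2}$. Then $s+Y\ge q^{-2}-60\theta\ge\theta$, so $\psi=1$. This proves (4).

**Step four: concentration.** Change only $\omega_j$. By Taylor's theorem, $\Phi_{s,s'}$ changes by
$$\mathbb E_\nu[\psi_y\,\Delta Y_a+\psi_g\,\Delta G_a]+O(\theta^{-2}/N).$$
The partial derivatives are evaluated at the original $\omega$, so they do not depend on $j$. The first term is a combination, with coefficients $O(N^{-1/2})$, of at most three coordinates of the vectors $\mathbb E_\nu[\psi_y(V-\bar V)]$ and $\mathbb E_\nu[\psi_g(V-\bar V)]$. Different indices $j$ use different coordinates. By (2), the hypothesis of (T2) holds with
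$$v=O\big((q^2\theta^{-2}+\theta^{-4})/N\big)=O(q^{12}/N).$$

So $\Phi_{s,s'}$ falls below half its mean with probability $\exp(-\Omega(N/q^{18}))$. Take a union bound over a grid of $O(N^3)$ allowed shifts with mesh $1/N$. The function $\Phi_{s,s'}$ is $O(1/\theta)$-Lipschitz in the shifts. Therefore, outside an event of probability $\exp(-N/q^{19})$, we have $\Phi_{s,s'}(\omega)=\Omega(\theta)$ for all allowed shifts simultaneously. Given $E$, the excluded event has probability at most $1/4$.

Now let the shifts depend on $\omega$. Put $s'=\bar a\cdot\varepsilon/\sqrt N$. In Case A, put $s=1$ if the common rule outputs 1, and $s=-1$ otherwise. In Case B, put $s=(\sum_j\bar p_j(\omega_j)-\tau)/\sqrt N$. Then $\Phi_{s,s'}(\omega)$ is at most the $\nu$-probability that the rule of $a$ differs from $f_a$ at $\omega$.

Jensen's inequality gives $\mathbb E[s'^2\mid E]\le18$, so $|s'|\le6$ with probability at least $1/2$ given $E$. Hence the average error of the rules given $E$ is $\Omega(\theta)>q^{-4}$. This contradicts their choice. ∎

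**Completing the proof.** Let $m=\lfloor N/q^2\rfloor$. Fix a set $S$ of at most $m$ output vertices and a blind rule for each. Let $E_S$ be the event that all these rules agree with the labels. It depends only on the rows of $H$ indexed by $S$, so condition on those rows.

If $\Pr[E_S]\ge\exp(-N/q^{20})$, then by Claim 1 the probability that at least $N/3$ other rows are easy for $E_S$ is at most $2^N2^{-N^2/30}$. There are at most $2^{N+5N^2/q}$ choices of $S$ and its rules. So with probability at least $0.9$, this occurs for no choice, and also $\|H\|\le3\sqrt N$ by (T4). Fix such an $H$.

Since $\|H\varepsilon\|^2\le9N^2$ for every $\varepsilon$, any nonempty event $E$ has at least $N/2$ rows with $\mathbb E[(H_v\cdot\varepsilon)^2\mid E]\le18N$.

Consider a hypothesis whose output rules are all blind, and start with $S=\emptyset$. While $|S|<m$ and $\Pr[E_S]\ge\exp(-N/q^{20})$, some row outside $S$ satisfies the second-moment bound for $E_S$ but is not easy. Adding it to $S$ multiplies $\Pr[E_S]$ by at most $1-q^{-4}$. Since $(1-q^{-4})^m<\exp(-N/q^{20})$, the process ends with $\Pr[E_S]<\exp(-N/q^{20})$. The accuracy is at most $\Pr[E_S]$, which proves the lemma. ∎

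### A.3 Proof of Lemma 3.5

Delete the buffer rows and columns of $M$, which cannot decrease the accuracy. In this proof $n=bN\le e^q$, and thresholds are capped at $n+1$.

Let $\xi\in\{0,1\}^{qN}$ have entries $\xi_{jt}=[\omega_j=t]$. The configuration is $x=B\xi$, where $B$ is block diagonal and each block has columns $x^1,\dots,x^q$. Thus $\|B\|\le q$. The covariance matrix $\Sigma$ of $\xi$ is block diagonal, with blocks $(I-J/q)/q$.

The variance of $q$ equally likely numbers is $q^{-2}$ times the sum of their squared pairwise differences. The tests include the empty set and all singletons, so
$$\operatorname{Var}(a\cdot x)\ge q^{-2}\|a\|^2\quad\text{for all }a\in\mathbb R^n.\tag{5}$$

We need three general facts.

**Claim 2.** Let $k\ge1$, $0<\eta\le1$ and $\Pr[E]\ge e^{-k}$. Write $\Sigma_E=\operatorname{Cov}(\xi\mid E)$. Then $\Sigma_E-\Sigma$ has $O(k/\eta^2)$ eigenvalues of absolute value above $\eta$.

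*Proof.* Suppose that $d\ge1$ such eigenvalues have the same sign, and let $\Pi$ project onto their eigenvectors. Let $\xi'$ be an independent copy of $\xi$ and put $Q=\|\Pi(\xi-\xi')\|^2$. Conditioning both copies on $E$ changes $\mathbb EQ$ by $2\operatorname{tr}\Pi(\Sigma_E-\Sigma)$, which is at least $2\eta d$ in absolute value.

Let $\Delta$ be the $qN\times N$ matrix whose $j$-th column is block $j$ of $\xi-\xi'$, extended by zeros. The columns are independent and symmetrically distributed. So $Q$ has the law of $\varepsilon^\top\Gamma\varepsilon$, where $\Gamma=\Delta^\top\Pi\Delta$ and $\varepsilon$ is an independent sign vector. We have $\|\Gamma\|\le2$ and $\|\Gamma\|_F^2\le4d$.

Also, $\operatorname{tr}\Gamma$ is a sum of independent terms in the intervals $[0,2\|\Pi_{jj}\|]$, where the diagonal blocks $\Pi_{jj}$ satisfy $\sum_j\|\Pi_{jj}\|^2\le d$. By (T1) and Hoeffding's inequality,
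$$\Pr[|Q-\mathbb EQ|>s]\le4e^{-\Omega(\eta s)}\quad\text{for }s\ge\eta d.$$
Conditioning multiplies probabilities by at most $e^{2k}$. Integrating the conditional tail gives $2\eta d\le\eta d+O(k/\eta)$. ∎

**Claim 3.** Let $F$ be an $m\times n$ matrix whose rows have squared norm at most $4n$. Suppose each row is at distance more than $T\ge e^3$ from the span of the earlier rows. Then $FF^\top$ has at least $m/q$ eigenvalues that are at least $T$.

*Proof.* The rows are independent, so $m\le n$ and all eigenvalues are at most $4n^2\le e^{3q}$. If $m'$ of them are at least $T$, then $T^{2m}\le\det FF^\top\le e^{3qm'}T^m$. Hence $m'\ge m/q$. ∎

**Claim 4.** If a matrix $R$ has rank at most $\rho$, then all but $\rho/\eta^2$ columns $u$ satisfy $|R_{vu}|\le\eta\|R_v\|$ for every row $v$.

*Proof.* If $\Pi$ projects onto the row space, then $|R_{vu}|\le\|R_v\|\,\|\Pi e_u\|$ and $\sum_u\|\Pi e_u\|^2\le\rho$. ∎

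We call the remaining columns *exceptional* for $R$. From now on,
$$k=\sqrt N/q^{175}\ge1,\qquad\kappa=q^{-11},\qquad K=q^{26},\qquad\eta=q^{-42},\qquad r=kq^{85}.$$

Let $E$ be the event that the hypothesis is correct, so $\Pr[E]\ge e^{-k}$. Let $\mu$ be the uniform distribution on $E$, and put $y_v=(Mx)_v-\tau_v+\frac12$. For $v$ in copy $j$,
$$\sigma_v(\omega_j)\,y_v=|y_v|\ge\tfrac12\quad\text{on }E.$$
Let $\lambda_v$ be the least number with $\mu(|y_v|>\lambda_v)\le\kappa$. Then $\lambda_v\ge\frac12$ and $\mu(|y_v|\ge\lambda_v)\ge\kappa$.

**Step one: the rows of $M$ lie near a small subspace.** Greedily select vectors $M_v/\lambda_v$ at distance more than $q^4$ from the span of those already selected, until none remains. Let them be the rows of an $m\times n$ matrix $F$, with row space $W_0$. Every $M_v$ is then within $q^4\lambda_v$ of $W_0$. We show that $m\le kq^{10}$.

By Markov's inequality, with $\mu$-probability at least $1/2$, at most $2\kappa m$ selected vertices have $|y_v|>\lambda_v$. The list of these vertices and their values $y_v$ has at most $(n^3)^{2\kappa m}\le e^{6\kappa qm}$ possibilities. Fixing the most likely list gives an event $E'\subseteq E$ with
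$$\Pr[E']\ge e^{-k'},\qquad k'=k+1+6\kappa qm.$$

On $E'$, each coordinate of $Fx$ stays in an interval of length 2. So $\operatorname{tr}(F\operatorname{Cov}(x\mid E')F^\top)\le m$. By Claim 3, there is an orthogonal projection $\Pi$ of rank at least $m/q$ with $F^\top F\succeq q^4\Pi$. Consequently $\operatorname{tr}(\Pi\operatorname{Cov}(x\mid E'))\le m/q^4$.

On the other hand, apply Claim 2 to $E'$ with tolerance $1/(2q^4)$. Together with (5) and $\|B\|\le q$, it gives $\operatorname{Var}(a\cdot x\mid E')\ge\|a\|^2/(2q^2)$ on a subspace of codimension $O(k'q^8)$. Intersecting that subspace with the range of $\Pi$ gives
$$\frac mq\le\frac{2m}{q^2}+O(k'q^8)=O\Big(\frac m{q^2}+kq^8\Big).$$
Hence $m\le kq^{10}$.

**Step two: the local part of the remainder separates the tests.** Enlarge $W_0$ by adding $Be$ for every eigenvector $e$ of $\Sigma_E-\Sigma$ whose eigenvalue exceeds $\eta$ in absolute value. By Claim 2, the resulting space $W$ has dimension at most $r$.

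Write $M=L+Z$, where the rows of $L$ are the orthogonal projections of those of $M$ onto $W$. Then
$$\|Z_v\|\le q^4\lambda_v,\qquad\|(\Sigma_E-\Sigma)B^\top Z_v\|\le\eta q^5\lambda_v.$$
For $v$ in copy $j$, let $Z_v^{(j)}$ be the restriction of $Z_v$ to that copy. Put $z_v=Z_v\cdot x-\mathbb E_\mu[Z_v\cdot x]$. The form of $\Sigma$ gives
$$\mathbb E_\mu z_v^2\le q^{10}\lambda_v^2,\qquad\Big|\,q\,\mathbb E_\mu[z_v\xi_{jt}]-Z_v^{(j)}\cdot\Big(x^t-\frac1q\sum_{t'}x^{t'}\Big)\Big|\le\eta q^6\lambda_v.\tag{6}$$

Next we show that $L$ carries little information about a typical test. Round the coordinates of $x$ along an orthonormal basis of $W$ down to multiples of $n^{-2}$. This divides $E$ into at most $n^{3r}\le e^{3qr}$ *cells*. Within a cell, $L_v\cdot x$ varies by at most $1/n\le\eta\lambda_v$.

Under $\mu$, the entropy of $\omega$ given its cell is at least $N\ln q-k-3qr$. By subadditivity, all but $2(k+3qr)/\eta^2$ copies $j$ have $\operatorname{Ent}(\omega_j\mid\text{cell})\ge\ln q-\eta^2/2$. Call these copies *balanced*. For them, Pinsker's inequality gives
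$$\mathbb E_{\text{cell}}\sum_t\big|\mu(\omega_j=t\mid\text{cell})-1/q\big|\le\eta.\tag{7}$$

Let $v$ lie in a balanced copy $j$. Let $g_v$ be $y_v-z_v$, truncated to $[-K\lambda_v,K\lambda_v]$. Since $y_v-z_v$ equals $L_v\cdot x$ plus a constant, (7) gives
$$|q\,\mathbb E_\mu[g_v\xi_{jt}]-\mathbb E_\mu g_v|\le q(K+1)\eta\lambda_v.\tag{8}$$
On $E$ we also have
$$\sigma_v(\omega_j)(g_v+z_v)\ge\min\{|y_v|,\ K\lambda_v-|z_v|\}\ge\min\{|y_v|,\lambda_v\}-\frac{z_v^2}{K\lambda_v}.$$
The last step uses $|z|-c\le z^2/(4c)$ with $c=(K-1)\lambda_v$.

Multiply this inequality by $q\xi_{jt}$, take expectations, and apply (6) and (8). For a number $h_v$ independent of $t$, we obtain
$$\sigma_v(t)\big(h_v+Z_v^{(j)}\cdot x^t\big)\ge\beta_v(t)-q^{-14}\lambda_v,\qquad\text{where }\beta_v(t)=q\,\mathbb E_\mu[\min\{|y_v|,\lambda_v\}\,\xi_{jt}].$$
Thus, whenever $\sigma_v(t)=1$ and $\sigma_v(t')=-1$,
$$Z_v^{(j)}\cdot(x^t-x^{t'})\ge\beta_v(t)+\beta_v(t')-2q^{-14}\lambda_v.\tag{9}$$
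By (7), every $\beta_v(t)$ is at least $1/4$. By the definition of $\lambda_v$, their average over $t$ is at least $\kappa\lambda_v$.

**Step three: the local part is nearly integral.** We use the rank of an entrywise square, as in Gerzon's bound on equiangular lines [11] and in [1]. Since $M$ is a 0/1 matrix,
$$R_{vu}:=L_{vu}(L_{vu}-1)=Z_{vu}(Z_{vu}+1-2M_{vu}).$$
The first expression gives $\operatorname{rank}R\le r^2+r$. The second gives $\|R_v\|\le2q^8\lambda_v^2$.

Call a copy *good* if it is balanced and contains no exceptional column of $R$. By Claim 4, the number of other copies is at most
$$\big(2(k+3qr)+r^2+r\big)/\eta^2\le k^2q^{255}=N/q^{95}.$$

Let $u,v$ lie in a good copy $j$. The distance from $L_{vu}$ to $\{0,1\}$ is at most $|R_{vu}|^{1/2}\le q^{-16}\lambda_v$. So $Z_{vu}$ is within $q^{-16}\lambda_v$ of $\{-1,0,1\}$.

Apply (9) to a test with $\beta_v\ge\kappa\lambda_v$ and a test of the opposite sign. This gives
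$$(q^{-11}-2q^{-14})\lambda_v\le q(1+q^{-16}\lambda_v).$$
Hence $\lambda_v\le2q^{12}$ and $\|Z_v\|\le2q^{16}$.

The diagonal block of $Z$ on copy $j$ is therefore entrywise within $2q^{-4}$ of a matrix $A^{(j)}$ with entries in $\{-1,0,1\}$. By (9), the left side of (1) for $A^{(j)}$ is at least $\frac12-4q^{-2}-2q^{-3}>0$. It remains to find such a block efficiently and to show that it is symmetric.

**Step four: the extraction algorithm.** The algorithm uses only $M$ and exact rational arithmetic.

1. Greedily select rows of $M$ at distance more than $q^{34}$ from the span of those already selected, until none remains. Call their span $W'$.
2. Write $M=L'+Z'$, where the rows of $L'$ are the orthogonal projections onto $W'$.
3. Round each diagonal block of $Z'$ to the nearest integer matrix, and return one that is a separator.

Suppose that $m$ selected rows belong to good copies, and let them form a matrix $F$. These rows lie within $2q^{16}$ of $W$. So the eigenvalues of $FF^\top$ beyond the largest $\dim W$ sum to at most $4q^{32}m$. Claim 3 gives $(m/q-r)q^{34}\le4q^{32}m$, and hence $m\le2qr$. The other copies contain at most $N/q^{94}$ rows. Since $r\le N/q^{265}$,
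$$\dim(W+W')\le N/q^{93}.$$

The matrix $Z'-Z$ has its rows in $W+W'$. Since $M$ is symmetric, the matrix $S=Z'-Z'^\top=L'^\top-L'$ has rank at most $2N/q^{93}$. By Claim 4, these two matrices have at most $3N/q^9$ exceptional columns in total. Every row of $Z'$ has norm at most $q^{34}$, so $\|S\|_F^2\le4Nq^{69}$. Thus at most $4N/q$ rows of $S$ have norm above $q^{35}$.

Some good copy $j$ therefore contains none of these columns or rows. For $u,v$ in that copy,
$$|Z'_{vu}-Z_{vu}|\le2\eta q^{34}=2q^{-8},\qquad|Z'_{vu}-Z'_{uv}|\le\eta q^{35}=q^{-7}.$$
By the first inequality, this block of $Z'$ rounds to $A^{(j)}$. By the second, $A^{(j)}$ is symmetric. So $A^{(j)}$ is a separator, and the algorithm succeeds. ∎
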